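# Limits to the Convergence of Monotone–ADP with Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone–ADP learns a monotone value function by restoring monotonicity after every observation. Jiang and Powell prove that it converges for lookup tables, and they propose an extension to basis functions whose analysis they leave open. We show that the extension can fail even in one–period problems whose optimal value function is exactly representable. We consider bases that span the constants and whose monotone coefficient vectors form a full–dimensional cone. If two comparable states have features with negative inner product, convergence fails under i.i.d. sampling for some deterministic Robbins–Monro stepsizes. It follows that, on a totally ordered state space, an orthonormal basis inherits the convergence theorem if and only if it spans a state aggregation. For a class of local bases that includes B–splines of positive degree on at least two cells, an adaptive exploring rule with small harmonic stepsizes leads to a wrong limit with high probability. For representable value functions, we also prove that the limiting error is at most proportional to the noise level, and that a second observation per update restores convergence.

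## 1. Introduction

Sequential decision problems with large state spaces are usually attacked in one of two ways: by exploiting known structure in the value function, or by representing it with a few basis functions. The Monotone–ADP algorithm of Jiang and Powell (2015) takes the first route. It smooths an observation into the value of the visited state, and then changes the rest of the table as little as possible to make it monotone again. Their main theorem states that the table converges almost surely to the optimal value function.

In their Section 4.1, they propose combining the two routes. The new coefficient vector is the nearest one that fits the smoothed observation and gives a monotone function. Whether the convergence theorem survives is left to future work. We answer this question negatively for two large families of bases, under a standing nondegeneracy condition (Assumption 3.1).

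**Bases with a negative overlap.** Here, two comparable states have feature vectors with negative inner product. On a chain, this family contains every orthonormal basis that does not span a state aggregation. The orthonormal case is the direct analogue of the lookup table algorithm, because distance between coefficients is then distance between value functions.

**Local bases.** Here, nearby states share features and distant states do not, in the sense of Assumption 5.2. Examples are piecewise linear interpolation, B–splines of higher degree, and their tensor products.

Our contributions are the following.

- For the first family, Theorem 1 shows that the optimal value function can be unstable under i.i.d. sampling, and that convergence then fails for some deterministic stepsizes. Corollary 1 deduces an exact characterization for orthonormal bases on a chain.
- For the second family, Theorem 2 constructs an adaptive sampling rule under which the estimates converge to a wrong constant with high probability, even when the true function is strictly increasing.
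- Two small examples fail with i.i.d. sampling and harmonic stepsizes simultaneously.
- Theorem 3 shows that, for a fixed basis and exploration rate, these errors have the largest possible order in the noise level. It also gives a convergent repair.

Our counterexamples involve no bootstrapping and no approximation error. Each would converge if the monotonicity constraint, which the true function satisfies, were deleted.

Section 2 reviews related work. Sections 3, 4 and 5 give the model, the algorithm and the assumptions. Section 6 contains the theorems, with supporting proofs deferred to Appendix A. Section 7 presents the examples, and Section 8 concludes.

## 2. Literature Review

The monotonicity preserving step originates with Papadaki and Powell (2002). The closest result to ours is the lookup table theorem of Jiang and Powell (2015). We know of no later analysis of their basis function update.

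Failures of value iteration and temporal difference learning with linear approximations go back to Baird (1995) and Tsitsiklis and Van Roy (1996). Mehta and Meyn (2026) examine obstacles to the convergence of Q–learning when the true Q–function is in the span. In those works the estimate enters its own target, which cannot happen in a one–period problem.

Without the constraint, the update is the normalized least mean squares rule of Nagumo and Noda (1967), a relaxed Kaczmarz method. Following such a step by an ordinary projection is a standard approach to noisy constrained least squares; see Leplat, Dong and Yin (2026). The update studied here differs because its effective stepsize depends on the current noise.

Several ideas in our proofs are borrowed. That the direction of reflection at a boundary can decide stability is familiar from reflected Brownian motion (Dupuis and Williams, 1994). Drift conditions over blocks of steps are standard for random walks in cones (Fayolle, Malyshev and Menshikov, 1995). The repair uses the double sampling idea of Baird (1995).

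## 3. Mathematical Formulation

Let $\mathcal S$ be a finite state space with partial order $\preceq$. The optimal value functions $V_0^*,\dots,V_T^*$ are monotone and solve Bellman's equation $V^*=HV^*$. We use only the standard bound
$$\|(HV)_t-V_t^*\|_\infty\le\|V_{t+1}-V_{t+1}^*\|_\infty .$$

Each state has a feature vector $\phi(s)\in\mathbb R^k$. Define
$$V_\theta(s)=\phi(s)\cdot\theta,\qquad G(s,s')=\phi(s)\cdot\phi(s'),\qquad K=\{\theta:V_\theta\text{ is monotone}\}.$$
The following is assumed throughout.

**Assumption 3.1.**

1. The features span $\mathbb R^k$.
2. There is $e\in\mathbb R^k$ with $V_e\equiv1$.
3. The cone $K$ has nonempty interior.

The first condition is a normalization, and the second makes the update below feasible. The third says that some $V_\theta$ increases strictly between any two comparable states with different features.

Let $\mathcal D$ contain one inward normal for each facet of $K$, chosen of the form $\phi(s')-\phi(s)$ with $s\preceq s'$. We call $d\cdot\theta$ the *slack* of $d\in\mathcal D$. The set $\mathcal D$ generates the dual cone $K^*$, and $d\cdot e=0$ for each $d\in\mathcal D$.

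We write $P_A$ for Euclidean projection onto $A$. The letters $c,C$ denote positive constants that may change between lines. Expected increments $\mathbf E\Delta$ are conditional on the past.

## 4. Algorithm

**Definition 4.1.** For $\theta\in K$, the *move* of size $a$ at state $s$ is
$$M_s(\theta,a)=\arg\min\{\|\theta'-\theta\|:\ \theta'\in K,\ V_{\theta'}(s)=V_\theta(s)+a\}.$$

The extension of Jiang and Powell keeps $\bar V_t^n=V_{\theta_t^n}$ for $t<T$, with $\bar V_T^n=V_T^*$. Starting from $\theta_t^0\in K$, it performs the following for each iteration $n$ and period $t<T$.

> **Step 1.** Visit a state $s=S_t^n$ and observe $\hat v=(H\bar V^{n-1})_t(s)+\xi_t^n$.
>
> **Step 2.** Set $a=\alpha_n(\hat v-\bar V_t^{n-1}(s))$.
>
> **Step 3.** Set $\theta_t^n=M_s(\theta_t^{n-1},a)$.

For a lookup table, this is Monotone–ADP. The next lemma describes a move in general.

**Lemma 1.** *Let $\theta'=M_s(\theta,a)$.*

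*(i) $\|\theta'-\theta\|\le\|e\|\,|a|$.*

*(ii) We have $\theta'-\theta=\lambda\phi(s)+\nu$, where $\nu$ is a nonnegative combination of normals with zero slack at $\theta'$. Hence $\theta'=P_K(\theta+\lambda\phi(s))$. Moreover, $\lambda=ga$ for a gain $g\in[1/G(s,s),\|e\|^2]$.*

*(iii) Let $\zeta=\theta-V_\theta(s)e$ and $K_s=K\cap\phi(s)^\perp$. Then*
$$\theta'=(V_\theta(s)+a)e+P_{K_s}(\zeta-ae).$$
*In particular, $M_s$ is Lipschitz and positively homogeneous, and the iterates of $M_s(\cdot,a)$ have a common Lipschitz constant.*

*Proof.* See Appendix A. ∎

### 4.1. A two–sample variant

Compute the gain $g$ from the observation $\hat v$, taking $g=1/G(s,s)$ if $a=0$. Draw a second observation $\hat v'$ at the same state, and replace Step 3 by
$$\theta_t^n=P_K\big(\theta_t^{n-1}+g\,\alpha_n(\hat v'-\bar V_t^{n-1}(s))\,\phi(s)\big).\tag{4.1}$$
By Lemma 1(ii), the two algorithms coincide when observations are exact.

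## 5. Assumptions

**Assumption 5.1.**

1. The stepsizes $\alpha_n\in(0,1]$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
2. For some $\varepsilon>0$, every state is visited in every period with probability at least $\varepsilon$, given the earlier iterations.
3. Each noise term is bounded in absolute value by $\sigma$. It has mean zero given the visited state and everything observed before it.

We call a basis *consistent* if $\bar V^n\to V^*$ almost surely whenever $T=1$, $V^*$ is a monotone function in the span, and Assumption 5.1 holds. When $T=1$, we omit the period, and an observation is simply $V^*(s)+\xi^n$.

Consistency is a small part of what an extension of the convergence theorem would assert. In particular, the theorem of Jiang and Powell implies that the lookup table on any finite partially ordered set is consistent.

The next assumption describes local bases and is used only for Theorem 2.

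**Assumption 5.2.** The state space has a least element $x$ and a greatest element $w$, and the following hold.

1. $G(x,\cdot)$ is nonincreasing and $G(x,w)=0$. Also, $G(x,s)>G(x,s')$ whenever $s\preceq s'$, $\phi(s)\ne\phi(s')$ and $G(x,s)>0$.
2. $\phi(w)$ is a linear combination of the features of $\mathcal S_0=\{s\ne w:G(x,s)=0\}$.
3. There are states $y,z$ with $G(x,y)>0$, $G(y,z)>0$ and $G(x,z)=G(y,w)=0$.

In our counterexamples, a *noisy* state has independent noise $\pm1$ with equal probabilities. All other states are observed exactly. By homogeneity, scaling the whole instance by $\sigma$ scales the error by $\sigma$.

## 6. Convergence Analysis

### 6.1. Bases with a negative overlap

**Theorem 1 (Instability).** *Suppose $G(x,w)<0$ for some states $x\preceq w$. Let $T=1$ and $V^*\equiv0$, and let only $x$ be noisy. There are $\delta>0$ and a distribution $\mu$ of full support such that the following hold when states are sampled i.i.d. from $\mu$.*

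*(i) Fix any $b>0$, however small, and start from $\bar V^0\equiv b$. For stepsizes as in Assumption 5.1, the probability that $\sup_n\|\theta^n\|>\delta$ tends to one as $\sum\alpha_n^2\to0$.*

*(ii) For every $\theta^0\in K$, there are stepsizes satisfying Assumption 5.1 for which $\mathbf P(\bar V^n\to V^*)<1$. In particular, the basis is not consistent.*

The mechanism is as follows. Suppose both states are overestimated. Correcting $w$ raises the estimate at $x$, because the overlap is negative. The noise at $x$ then pushes $w$ back up through the constraint, at no expected cost to $x$.

*Proof.* Write $X=V_\theta(x)$, $W=V_\theta(w)\ge X$ and $\zeta=\theta-Xe$. Choose a unit vector $p$ in the interior of $K$ with $p\cdot\phi(x)=0$. This is possible because $K$ is invariant under adding multiples of $e$. Then
$$p\cdot\nu\ge c\|\nu\|\qquad\text{for all }\nu\in K^*.\tag{6.1}$$
In this proof, $c$ and $C$ depend only on the ordered basis and on $p$. Let $\mu$ give mass $\varepsilon\le1/(2|\mathcal S|)$ to each state other than $w$.

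*Step 1: a test function.* We prove (i) for every starting point in
$$\mathcal C=\{\theta\in K:\ X>0,\ \|\theta\|\le2\|e\|X\},$$
with $b$ denoting the initial value of $X$. For $0<\kappa\le\min\{1,1/(20\|e\|)\}$, set
$$\rho=\sqrt{\|\zeta\|^2+\|e\|^2b^2},\qquad \Psi=X+\kappa(p\cdot\theta-2\rho).$$
Initially $\rho\le4\|e\|b$, so $\Psi\ge b/2$. Since $p\cdot\theta\le\rho+\|e\||X|$, we always have $\Psi\le X+|X|/20-\kappa\rho$. Thus, on the region $\mathcal R=\{\theta\in K:\Psi\ge b/4,\ \|\theta\|\le\delta\}$,
$$b/8\le X\le W\le C\delta,\qquad\|\theta\|\le3X/\kappa.\tag{6.2}$$
We take $\delta$ small enough that $W\le1/2$ there.

*Step 2: its drift.* Let $\theta\in\mathcal R$, and let $\alpha$ be the stepsize. Define
$$\mathcal D_x=\{d\in\mathcal D:d\cdot\phi(x)\ne0\},\qquad c_0=\min_{d\in\mathcal D_x}\frac{|d\cdot\phi(x)|}{4G(x,x)}.$$
The set $\mathcal D_x$ is nonempty because $G(x,w)\ne G(x,x)$. Call $\theta$ *blocked* if some $d\in\mathcal D_x$ has slack at most $c_0\alpha$.

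*Case 1: $x$ is visited.* Here $a=\alpha(\pm1-X)$, $\Delta X=a$ and $\Delta(p\cdot\theta)=p\cdot\nu\ge0$. By Lemma 1(iii), $\|\zeta'\|\le\|\zeta-ae\|$. A second–order expansion of $\rho$ gives
$$\mathbf E\Delta\Psi\ge-C\alpha X-C\alpha^2/b+\kappa\,\mathbf E[p\cdot\nu].$$
Suppose $d$ blocks $\theta$. The vector $\theta'-\theta$ is $a\phi(x)/G(x,x)$ plus the component of $\nu$ orthogonal to $\phi(x)$. Therefore
$$0\le d\cdot\theta'\le c_0\alpha+a\,\frac{d\cdot\phi(x)}{G(x,x)}+\|d\|\|\nu\|.$$
For one sign of the noise, the middle term is at most $-2c_0\alpha$. By (6.1), $\mathbf E[p\cdot\nu]\ge c\alpha$ when $\theta$ is blocked.

*Case 2: $w$ is visited.* Here $a=-\alpha W$, and always $\Delta\Psi\ge-C\alpha W$. If $\theta$ is not blocked and $\delta$ is small, all slacks in $\mathcal D_x$ stay positive. Then $\nu\cdot\phi(x)=0$, so
$$\Delta X=\lambda G(x,w)\ge2\gamma\alpha W,\qquad\text{where }\gamma=\frac{|G(x,w)|}{2G(w,w)}.$$
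The function $\Psi-X$ is $C\kappa$–Lipschitz. We fix $\kappa$ small enough that $\Delta\Psi\ge\gamma\alpha W$ in this situation.

*Case 3: another state is visited.* By (6.2), $\Delta\Psi\ge-C\alpha W/\kappa$.

Averaging the three cases,
$$\mathbf E\Delta\Psi\ge\Big(\frac\gamma2-\frac{C\varepsilon}\kappa\Big)\alpha W-\frac{C\alpha^2}b+\mathbf 1_{\{\text{blocked}\}}\,\alpha\,(c\varepsilon\kappa-CW).$$
Choose $\varepsilon$ so that the first bracket is at least $\gamma/4$. Then choose $\delta$ so that the last bracket is nonnegative. Neither choice depends on $b$. For $\alpha$ small in terms of $b$, we obtain $\mathbf E\Delta\Psi\ge\gamma\alpha b/64$ on $\mathcal R$.

*Step 3: escape.* Stop the process when it leaves $\mathcal R$. The martingale part of $\Psi$ has variance at most $C\sum\alpha_n^2$, so it converges. Since $\Psi$ is bounded on $\mathcal R$ and $\sum\alpha_n=\infty$, the process leaves almost surely. To leave with $\Psi<b/4$, the martingale must fall by $b/4$. By Doob's inequality, this has probability at most $C\sum\alpha_n^2/b^2$. This proves (i).

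*Step 4: nonconvergence.* Fix $\theta^0$. Suppose that $\theta^n\to0$ almost surely for every stepsize sequence in Assumption 5.1. We build such a sequence from blocks $i=1,2,\dots$, each having three parts.

1. Append the stepsizes $2^{-i}/j$ for $j=1,\dots,J$. Take $J$ so large that they sum to at least one and end with $\mathbf P(\|\theta\|\le c2^{-i})\ge1/2$, for a small constant $c$. This is possible because continuing them forever would give convergence.
2. Append the single stepsize $2^{-i}$. With probability $\varepsilon/2$, this step visits $x$ with noise $+1$. If also $\|\theta\|\le c2^{-i}$, the new point has $X\ge\frac34 2^{-i}$ and norm at most $\frac32\|e\|2^{-i}$. It therefore lies in $\mathcal C$.
3. Only finitely many points can be reached in this way. By Step 3, there is a finite list of stepsizes, with squares summing to at most $4^{-i}$, that takes each of them to $\|\theta\|>\delta$ at some time with probability at least $1/2$. Append this list.

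The full sequence satisfies Assumption 5.1. In every block, $\|\theta\|$ exceeds $\delta$ with probability at least $\varepsilon/8$. It therefore does so infinitely often with probability at least $\varepsilon/8$, a contradiction. ∎

Call a basis *orthonormal* if $\sum_s\pi(s)\phi(s)\phi(s)^{\mathsf T}=I$ for some positive weights $\pi$.

**Corollary 1.** *Consider an orthonormal basis.*

*(i) If $\mathcal S$ has a least element $x$ and the basis is consistent, then the span contains the indicator of $\{s:\phi(s)=\phi(x)\}$.*

*(ii) If $\mathcal S$ is a chain, the basis is consistent if and only if its span is the space of step functions on some partition of $\mathcal S$ into intervals.*

*Proof.* See Appendix A. ∎

For example, part (i) rules out the orthonormal polynomials of total degree at most $j$, for any $j\ge1$, on a grid with more than $j+1$ points per side.

### 6.2. Local bases

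Nonnegative features avoid Theorem 1. The next theorem shows that they can still fail.

**Theorem 2 (Wrong Limit).** *Suppose Assumption 5.2 holds. Let $T=1$, let every state except $w$ be noisy, and let $\alpha_n=1/(n_0+n)$. There is $\delta>0$ such that, for each $b\in(0,\delta]$, some adaptive sampling rule satisfying Assumption 5.1 has the following property. If $\bar V^0\equiv b$ and $V^*$ is any monotone function in the span with $\|V^*\|_\infty\le b/4$, then*
$$\lim_{n_0\to\infty}\mathbf P\big(\bar V^n(s)\to\delta\text{ for every }s\big)=1.$$

The proof uses three lemmas. The first turns drift conditions into a permanent error.

**Lemma 2.** *Let $T=1$, $0<b\le v\le v'$ and $\rho_0>0$. Let $Z_1$ be a seminorm vanishing exactly on $\mathbb Re$. Let $Z_2,Z_3$ be Lipschitz functions with $Z_2(ue)=v-u$ and $Z_3(ue)=u-v'$ for $u\in\mathbb R$. Put*
$$\mathcal R=\{\theta\in K:\ b/2\le V_\theta\le2v',\ Z_1(\theta)\le\rho_0\}.$$
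*Let $\theta^0=be$ and $\alpha_n=1/(n_0+n)$, and let the noise be bounded. Divide the iterations, by stopping times, into rounds of length at most $L$.*

*Suppose there are $\gamma,R>0$ such that, for all large $n_0$, each round starting at $\theta\in\mathcal R$ with stepsize $\alpha$ satisfies*
$$Z_i(\theta)\ge R\alpha\ \Longrightarrow\ \mathbf E\Delta Z_i\le-\gamma\alpha\qquad(i=1,2,3).\tag{6.3}$$
*Then, with probability tending to one as $n_0\to\infty$, the distance from $\theta^n$ to $\{ue:v\le u\le v'\}$ tends to zero.*

*Proof.* See Appendix A. ∎

**Definition 6.1.** A *word* is a finite sequence of unit moves $M_s(\cdot,\pm1)$. To *attempt* a word is to make moves at its states, in order, with independent fair signs. The attempt stops after the first move whose sign differs from the prescribed one, and it *succeeds* if there is no such move.

The next lemma says that noise can open constraints in a bounded number of moves, from any starting point.

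**Lemma 3.** *Let $B\subseteq\mathcal S$ and $r>0$. Let $\mathcal D_B$ be the set of $d\in\mathcal D$ with $d\cdot\phi(s)\ne0$ for some $s\in B$. There is $\ell<\infty$ such that, from every $\theta\in K$, some word of at most $\ell$ moves at states in $B$ makes all slacks in $\mathcal D_B$ at least $r$.*

*Proof.* See Appendix A. ∎

As before, write $X=V_\theta(x)$ and $\zeta=\theta-Xe$. A unit move changes each slack by at most $\beta=\|e\|\max_d\|d\|$. The following lemma is the central step. It shows that fair noise can raise the expected value of the least state, which is impossible for a lookup table.

**Lemma 4.** *Under Assumption 5.2, for each $R$ there are $\ell_1,\gamma_1>0$ with the following property. From every $\theta\in K$ with $\|\zeta\|\le R$, there is a word of length at most $\ell_1$, avoiding $w$, whose attempt has $\mathbf E\Delta X\ge\gamma_1$.*

*Proof.* The *effect* of a visit is the average of $\Delta X$ over the two unit moves. It suffices to find a word of bounded length along which all effects are nonnegative and the last is bounded away from zero. By Lemma 1(ii), the effect is zero in each of these situations:

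- the visit is to $x$;
- the visit is to $\mathcal S_0$, and all slacks in $\mathcal D_{\{x\}}$ exceed $\beta$;
- all slacks exceed $\beta$.

*Step 1: a favorable facet.* Let $q=\phi(x)-\frac{G(x,y)}{G(y,y)}\phi(y)$. By Assumption 5.2(3), $q\cdot(\phi(w)-\phi(z))>0$. Since $\phi(w)-\phi(z)\in K^*$, some $d_*\in\mathcal D$ has $q\cdot d_*>0$. Assumption 5.2(1) gives $d_*\cdot\phi(x)\le0$, so $d_*\cdot\phi(y)<0$.

Suppose all slacks other than that of $d_*$ exceed $\beta$. A unit move at $y$ then has $\nu=\eta d_*$ with $\eta\ge0$. Taking the inner product of $\theta'-\theta$ with $q$ gives
$$\Delta X=\pm\frac{G(x,y)}{G(y,y)}+\eta\,q\cdot d_*.$$
The effect is therefore nonnegative. An upward move either lowers the slack of $d_*$ by $|d_*\cdot\phi(y)|/G(y,y)$ or ends with that slack equal to zero.

If the slack is already zero, the upward move has $\eta>0$. In that case $\eta$ is determined by the equations $\phi(y)\cdot\Delta\theta=1$ and $d_*\cdot\Delta\theta=0$. The effect is then at least a positive constant.

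*Step 2: reaching the interior.* Let $r$ be large. By Assumption 5.2(1) and (2), a normal orthogonal to $\phi(x)$ lies in the span of $\phi(\mathcal S_0)$. Hence $\mathcal D=\mathcal D_{\{x\}}\cup\mathcal D_{\mathcal S_0}$.

Let $\ell$ be the bound of Lemma 3 for $\mathcal S_0$ and $r$. First use moves at $x$ to raise the slacks in $\mathcal D_{\{x\}}$ to $r+(\ell+1)\beta$. Then use at most $\ell$ moves in $\mathcal S_0$ to raise the others to $r$. All effects are zero, and all slacks end at least $r$.

*Step 3: approaching the facet.* The vectors $\phi(s)/G(s,s)$, $s\ne w$, span $\mathbb R^k$. Any segment can therefore be followed, within a fixed distance, by adding and subtracting these vectors. The number of steps is at most $C(1+\text{length})$. Choose $r$ so that this fixed distance changes slacks by less than $r-\beta$.

Let $J=1+\lceil2rG(y,y)/|d_*\cdot\phi(y)|\rceil$. Fix a point whose $d_*$–slack is $r$ and whose other slacks are at least $r+(J+1)\beta$. It exists because $d_*$ defines a facet. After adding a multiple of $e$, this point is at a bounded distance from the current one, since $\|\zeta\|\le R$ initially.

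Follow the segment between the two points. All slacks exceed $\beta$ along the way, so the steps are unit moves with zero effect. Finally, make $J$ upward moves at $y$. By Step 1, their effects are nonnegative, and the last starts with zero $d_*$–slack. ∎

*Proof of Theorem 2.* By Lemma 3, there is $\ell_0$ such that, from any point, a nonempty word of at most $\ell_0$ moves at $x$ raises the slacks in $\mathcal D_{\{x\}}$ to $4\beta$. We choose the remaining constants in the order $R$, $(\ell_1,\gamma_1)$, $\kappa$, $\delta$. None depends on $b$.

*Step 1: the sampling rule.* A round starting at $\theta$ with stepsize $\alpha$ has one of three types. Words are chosen for the point $\theta/\alpha$, and the noise supplies the signs.

- **Flattening,** if $\|\zeta\|\ge R\alpha$. Attempt the word just described. On success, visit $w$ until the absolute sizes of these moves total at least $\alpha$, making at most $\lceil6/b\rceil$ visits.
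- **Lifting,** if $\|\zeta\|<R\alpha$ and $X<\delta$. Attempt the word of Lemma 4.
- **Resting,** otherwise. Visit $x$ once.

We apply Lemma 2 with $v=v'=\delta$, $\rho_0=1$ and
$$Z_1=\|\zeta\|,\qquad Z_2=\delta-X+\kappa\|\zeta\|,\qquad Z_3=X-\delta.$$
For large $n_0$, all errors $V_\theta(s)-V^*(s)$ lie in $[b/5,4\delta]$ throughout a round that starts in $\mathcal R$. A noisy move thus has size $\alpha(\pm1+O(\delta))$. By Lemma 1(iii), an attempt of bounded length stays within $O(\delta\alpha)$ of $\alpha$ times its unit–move counterpart.

*Step 2: flattening rounds.* For large $R$, we have $\|\zeta\|\ge R\alpha/2$ throughout the round. We use the inequality
$$\|\zeta+u\|\le\|\zeta\|+\frac{u\cdot\zeta}{\|\zeta\|}+\frac{\|u\|^2}{2\|\zeta\|}.\tag{6.4}$$
By Lemma 1(iii), each visit to $x$ contributes at most $C\alpha(\delta+1/R)$ to $\mathbf E\Delta\|\zeta\|$.

On success, the slacks in $\mathcal D_{\{x\}}$ exceed $3\beta\alpha$ when $\delta$ is small. The moves at $w$ are downward, with total size between $\alpha$ and $2\alpha$, so these slacks stay positive. Since $G(x,w)=0$, each such move leaves $X$ unchanged and maps $\zeta$ to $P_K(\zeta+\lambda\phi(w))$ with $\lambda<0$.

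Now $0\le V_\zeta\le V_\zeta(w)$ and the features span $\mathbb R^k$, so $\phi(w)\cdot\zeta\ge c\|\zeta\|$. By (6.4),
$$\mathbf E\Delta Z_1\le\alpha\big(-c2^{-\ell_0}+C\ell_0(\delta+1/R)\big)\le-\gamma_0\alpha$$
for a constant $\gamma_0>0$, once $R$ is large and $\delta$ is small. Only the visits to $x$ change $X$, so
$$-4\ell_0\delta\alpha\le\mathbf E\Delta X\le-b\alpha/5.\tag{6.5}$$
The bound (6.5) also holds in a resting round.

*Step 3: the drift conditions.* If $Z_1\ge R\alpha$, the round is flattening, and Step 2 applies. If $Z_3\ge0$, the round is flattening or resting, and (6.5) applies.

Take $\kappa\le1$ small enough that $\kappa\|\zeta\|$ changes by at most $\gamma_1\alpha/2$ in a lifting round. If $Z_2\ge R\alpha$, the round is not resting. A flattening round has $\mathbf E\Delta Z_2\le(4\ell_0\delta-\kappa\gamma_0)\alpha$. A lifting round has $\mathbf E\Delta Z_2\le(O(\delta)-\gamma_1/2)\alpha$. Both coefficients are negative for small $\delta$, which proves (6.3).

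*Step 4: exploration.* At each iteration, with probability $\varepsilon'$, visit a uniformly random state instead and end the round. If $L$ bounds the round lengths, this changes each drift by at most $C\varepsilon'L^2\alpha$. For small $\varepsilon'>0$, condition (6.3) survives and Assumption 5.1 holds. Lemma 2 completes the proof. ∎

**Corollary 2.** *Consider the clamped B–splines of degree $j$ on $m\ge2$ cells of $[0,1]$, with simple interior knots. Let $\mathcal S\subset[0,1]$ contain $0$, $1$ and at least $j+1$ interior points of each cell. This basis is consistent if and only if $j=0$. For $j\ge1$, Theorem 2 applies to it and to its tensor powers under the componentwise order.*

*Proof.* See Appendix A. ∎

### 6.3. An upper bound and a repair

**Theorem 3 (Error Bound).** *Let $T$ be arbitrary. Suppose Assumption 5.1 holds and $V_t^*=V_{\theta_t^*}$ with $\theta_t^*\in K$ for every $t<T$.*

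*(i) Under Steps 1–3, $\limsup_n\|\bar V_t^n-V_t^*\|_\infty\le C\sigma$ almost surely, where $C$ depends only on the basis, $\varepsilon$ and $T$.*

*(ii) Under the two–sample update (4.1), $\bar V_t^n\to V_t^*$ almost surely.*

*Proof.* Put $\sigma'=\sigma$ in (i) and $\sigma'=0$ in (ii). We induct backwards on $t$. Let $B_n=\|\bar V_{t+1}^{n-1}-V_{t+1}^*\|_\infty$, and suppose $\limsup B_n\le B$ almost surely for a constant $B$. For $t=T-1$, we may take $B=0$.

Write $u=\theta_t^{n-1}-\theta_t^*$. Both updates have the form $P_K(\theta+\lambda\phi(s))$, so the new error has norm at most $\|u+\lambda\phi(s)\|$. The bounds on the gain and the exploration condition give
$$\mathbf E[\lambda\,\phi(s)\cdot u]\le\alpha_n\big(-c\|u\|^2+C_0(B_n+\sigma')\|u\|\big).$$
In case (ii), the noise term vanishes because the gain is fixed before $\hat v'$ is drawn.

Take $R>C_0(B+\sigma')/c$ and $U(u)=((\|u\|-R)^+)^2$. This function is nondecreasing in $\|u\|$ and has a Lipschitz gradient. Hence
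$$\mathbf E\,U_n\le(1+C\alpha_n^2)U_{n-1}-2c\alpha_nU_{n-1}+\chi_n.$$
Here $\chi_n\ge0$ is determined by the past, and it is $O(\alpha_n^2)$ once $C_0(B_n+\sigma')\le cR$. Thus $\sum\chi_n<\infty$ almost surely.

By the theorem of Robbins and Siegmund (1971), such an inequality implies that $U_n$ converges and $\sum\alpha_nU_{n-1}<\infty$ almost surely. So $U_n\to0$. Letting $R$ decrease gives $\limsup\|u\|\le C_0(B+\sigma')/c$, which completes the induction. ∎

If the constraint is deleted, the gain is always $1/G(s,s)$, and the proof of (ii) applies with a single observation. The failures above are therefore caused by the way monotonicity is enforced.

## 7. Examples

Theorem 1(ii) uses specially chosen stepsizes, and Theorem 2 uses adaptive sampling. The following examples need neither.

**A. Affine functions.** Let $\mathcal S=\{-3,3\}$ and $\phi(s)=(1,s)$. Sample the states i.i.d. with probabilities $(1/4,3/4)$. Only $-3$ is noisy. Put $v=1/14$.

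**B. Linear interpolation.** Let $\mathcal S=\{0,1,2,3\}$ with knots $0,2,3$, so that
$$V_\theta=\big(\theta_1,\tfrac12(\theta_1+\theta_2),\theta_2,\theta_3\big).$$
Sample the states i.i.d. with probabilities $(1,1,1,31)/34$. States $0$ and $1$ are noisy. Put $v=1/700$.

**Proposition 1.** *In either example, let $\alpha_n=1/(n_0+n)$ and $\bar V^0\equiv b\in(0,v]$. Let $V^*$ be a monotone function in the span, with $\|V^*\|_\infty$ sufficiently small in terms of $b$. With probability tending to one as $n_0\to\infty$,*
$$\max_s\bar V^n(s)-\min_s\bar V^n(s)\to0\qquad\text{and}\qquad\liminf_n\ \min_s\bar V^n(s)\ge v.$$

*Proof.* See Appendix A. ∎

The function $V^*$ may be strictly increasing. The estimates then lose all distinction between the states. We have not optimized the constants.

## 8. Conclusion

The convergence theorem for Monotone–ADP does not carry over to its proposed basis function update. Among orthonormal bases on a chain that satisfy Assumption 3.1, it survives exactly for state aggregations. Among the spline bases of Corollary 2, it survives exactly in degree zero. For representable value functions, exact observations or a second sample restore convergence.

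We have not classified all bases. Those with $G>0$ everywhere, such as monomials on positive states, are covered by neither Theorem 1 nor Theorem 2. We also do not know whether i.i.d. sampling and harmonic stepsizes together suffice for failure throughout both families.

## Appendix A. Proofs

**Proof of Lemma 1.** The point $\theta+ae$ is feasible, which gives (i).

The decomposition in (ii) is the Karush–Kuhn–Tucker condition, which is necessary and sufficient here. It also identifies $\theta'$ as the stated projection. Taking the inner product with $e$ gives $\lambda=e\cdot(\theta'-\theta)$, so $|\lambda|\le\|e\|^2|a|$. Since $\nu\cdot(\theta'-\theta)=-\nu\cdot\theta\le0$,
$$\lambda a\ge\|\theta'-\theta\|^2\ge a^2/G(s,s).$$

For (iii), the feasible points are $(V_\theta(s)+a)e+\zeta'$ with $\zeta'\in K_s$. Their distance from $\theta$ is $\|\zeta'-(\zeta-ae)\|$. The remaining claims hold because $P_{K_s}$ is nonexpansive and positively homogeneous. ∎

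**Proof of Lemma 2.** Let $a_j$ be the first stepsize of round $j$. Then $\sum a_j=\infty$ and $\sum a_j^2\le1/n_0$. Let $\tau$ be the first round that starts outside $\mathcal R$.

Fix $i$, and let $Y_j$ be the value of $Z_i$ at the start of round $j$. Before $\tau$, its increments are at most $Ca_j$ in absolute value. Its martingale part $N_j$, stopped at $\tau$, therefore converges and satisfies $\mathbf E\sup_jN_j^2\le C/n_0$.

For $j\le\tau$, let $h<j$ be the last index with $Y_h<Ra_h$. By (6.3),
$$Y_j\le Ca_h+N_j-N_{h+1}.\tag{A.1}$$
If there is no such index, then $Y_j\le Y_0+N_j$.

Fix $\rho>0$. With probability tending to one, these bounds give $Z_1\le\rho$, $Z_2\le v-b+\rho$ and $Z_3\le\rho$ at the start of every round $j\le\tau$. For small $\rho$, these inequalities imply membership in $\mathcal R$, so $\tau=\infty$.

On $\{\tau=\infty\}$, condition (6.3) and $\sum a_j=\infty$ force $Y_h<Ra_h$ infinitely often. Then (A.1) gives $\limsup Y_j\le0$ for each $i$. Movement within a round tends to zero, and the claim follows. ∎

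**Proof of Lemma 3.** Let $\ell(\theta)\le\infty$ be the least length of a suitable word, and suppose it is not bounded. Consider sequences with $\ell(\theta_i)\to\infty$ along which every slack is either bounded or tends to infinity. Choose one for which the set $A\subseteq\mathcal D$ of bounded slacks is minimal.

The set $A$ meets $\mathcal D_B$, since otherwise $\ell(\theta_i)=0$ eventually. Pick $s\in B$ with $\phi(s)\notin F:=A^\perp$. Let $K_A=\{u:d\cdot u\ge0\text{ for all }d\in A\}$.

At least one of $P_{K_A}(\pm\phi(s))$ lies outside $F$. Otherwise they equal $\pm P_F\phi(s)$, and both of $\pm(\phi(s)-P_F\phi(s))$ lie in the polar cone of $K_A$. Since $K_A\supseteq K$ has interior, this would give $\phi(s)\in F$. Assume the plus sign works, as the other case is symmetric. Rescale that projection to a vector $u$ with $\phi(s)\cdot u=1$.

Let $\bar\theta_i=P_F\theta_i$, which is at bounded distance from $\theta_i$. Choose integers $R_i\to\infty$ with $R_i\le\ell(\theta_i)/2$, growing more slowly than every slack outside $A$. For large $i$, the optimality condition in Lemma 1(ii) gives
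$$M_s(\bar\theta_i+ju,1)=\bar\theta_i+(j+1)u\qquad(0\le j<R_i).$$

By Lemma 1(iii), $R_i$ upward moves from $\theta_i$ end at a point $\theta_i'$ within a bounded distance of $\bar\theta_i+R_iu$. We have $\ell(\theta_i')\ge\ell(\theta_i)-R_i\to\infty$. The slacks in $\{d\in A:d\cdot u=0\}$ stay bounded, and all others tend to infinity. This set is smaller than $A$ because $u\notin F$, a contradiction. ∎

**Proof of Corollary 1.** Suppose the basis is consistent. By Theorem 1, $G\ge0$ on comparable pairs. Orthonormality gives
$$f(x)=\sum_s\pi(s)G(x,s)f(s)$$
for every $f$ in the span. Apply this to $f=V_p-V_p(x)$, where $p$ is interior to $K$ and $x$ is the least state. The left side is zero, and every term on the right is nonnegative. Hence $G(x,s)=0$ unless $\phi(s)=\phi(x)$. Since $G(x,\cdot)$ is in the span, this proves (i).

On a chain, the classes of states with equal features are intervals, by Assumption 3.1(3). Repeat the argument for each class in increasing order. The terms from earlier classes vanish, by the symmetry of $G$. Thus different classes have orthogonal, nonzero features, and the span consists of all step functions on these intervals.

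Conversely, for such a span, $\|\theta'-\theta\|^2$ is a weighted sum of the squared changes in the interval values. Let $z$ be the new value of the visited interval. Every feasible function is at least $z$ above that interval and at most $z$ below it. Clamping the old values at $z$ is feasible and minimizes every term. The algorithm is therefore lookup table Monotone–ADP on the intervals, which is consistent by the theorem of Jiang and Powell. ∎

**Proof of Corollary 2.** Degree zero gives a lookup table on the cells. Let $j\ge1$. A spline vanishing on $\mathcal S$ vanishes identically, and the span contains $1$ and $s$. So Assumption 3.1 holds.

Take $x=0$ and $w=1$. Their features are the first and last coordinate vectors. If $\tau$ is the first interior knot, then $G(0,s)=((1-s/\tau)^+)^j$, which gives Assumption 5.2(1). Polynomial interpolation from $j+1$ interior points of the last cell gives (2).

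The B–splines that are positive inside cell $i$ have indices $i,\dots,i+j$. So (3) holds with $y$ inside the first cell and $z$ inside the second.

For tensor powers, $G$ is the product of the one–dimensional kernels, which gives (1). For (2), use the points $(s,1,\dots,1)$. For (3), use $(y,0,\dots,0)$ and $(z,0,\dots,0)$. The sum of the coordinates is strictly increasing and lies in the span, so $K$ has interior. ∎

**Proof of Proposition 1.** We apply Lemma 2 with rounds of one iteration, $v'=2$ and $\rho_0$ small. It suffices to check (6.3) for $V^*=0$, because changing $V^*$ changes each increment by at most $C\alpha\|V^*\|_\infty$.

Take $Z_3=e\cdot\theta/\|e\|^2-2$. If $Z_3\ge0$ in $\mathcal R$, all values exceed $3/2$, so $a\le-\alpha/2$. Then $e\cdot\Delta\theta=\lambda\le-c\alpha$, as required. It remains to supply $Z_1$ and $Z_2$.

*Example A.* Let $X\le W$ be the two values, and let $Z_1=W-X$. An unconstrained move of size $a$ changes the other value by $-0.8a$. If $Z_1\ge R\alpha$ with $R$ large, all moves are unconstrained, and $\mathbf E\Delta Z_1\le-0.9\alpha W$.

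Let $Z_2=v-(2X+W)/3$. If $Z_2\ge0$ in $\mathcal R$, then $W\le1/13$. The unconstrained moves contribute $\alpha(0.45W-0.3X)\ge0.15\alpha W$ to $\mathbf E\Delta(2X+W)$. The constraint adds
$$\tfrac18\big(1.8\alpha(1-X)-Z_1\big)^+-\tfrac32\big(1.8\alpha W-Z_1\big)^+.$$
This is nonnegative because $1-X\ge12W$.

*Example B.* Put $h_1=\theta_2-\theta_1$ and $h_2=\theta_3-\theta_2$. Moves at the knots are lookup table moves. Direct minimization shows that a move at state $1$ is
$$\Delta\theta=(a,a,0)+(u,-u,o-u),\qquad o=(a-h_2)^+,\quad u=\min(o/3,h_1/2).$$
We call the part of a move caused by the constraint its *correction*. All expected contributions below are multiplied by $34$.

Let $\Psi=8\theta_1+3\theta_2-\theta_3$ and $Z_2=v-\Psi/10$. If $Z_2\ge0$ in $\mathcal R$, then $\theta_3\le1/683$. The unconstrained moves at $0,1,3$ and the whole move at $2$ together contribute at least $(31-8-11-11)\alpha\theta_3=\alpha\theta_3$ to $\Psi$.

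Let $o$ refer to the upward move at $1$. The remaining corrections change $\Psi$ as follows.

- The upward move at $0$ adds at least $2(o-h_1)^+$.
- The upward move at $1$ adds $6u-o\ge2\min(o,h_1)-o$.
- The move at $3$ subtracts at most $11(\alpha\theta_3-h_2)^+$.

Their total contribution is at least $o/2-341(\alpha\theta_3-h_2)^+$. This is nonnegative, because $o\ge(\alpha(1-\theta_3)-h_2)^+$ and $1-\theta_3\ge682\theta_3$. This proves (6.3) for $Z_2$.

Finally, let $\omega=\theta-\frac13(\theta_1+\theta_2+\theta_3)e$ and $Z_1=\|\omega\|$. Then $\omega_3=(h_1+2h_2)/3\ge cZ_1$ and $-\omega_i\le2\omega_3$ for each $i$. The same four moves as above contribute at most $(2+1+4-31)\alpha\theta_3\omega_3$ to $\omega\cdot\Delta\theta$. Each remaining correction contributes at most $C\alpha^2$:

- At state $0$, it raises only coordinates with $\omega_i\le C\alpha$.
- At state $3$, it lowers only coordinates with $\omega_i\ge-C\alpha$.
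- At state $1$, it contributes $-uh_1+(o-u)(h_1+2h_2)/3$. If $o>0$, then $h_2\le C\alpha$. Moreover, either $h_1\le C\alpha$, or $u=o/3$ and the coefficient of $h_1$ is negative.

By (6.4), $\mathbf E\Delta Z_1\le-cb\alpha+C\alpha^2/Z_1$. This gives (6.3) for large $R$. ∎
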